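# Splitting Clusters of Nodes: Stronger Formulations for Two Level Network Design with Transition Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract** In the two level network design problem with transition nodes (TLNDF), a tree built from two cable technologies connects customers to a root, and a facility is paid for wherever the technology changes. Gollowitzer, Gouveia and Ljubić showed that cut constraints on a node-splitted graph dominate the other known inequalities for this problem.

We split each node, or cluster of nodes, into one copy for every way of entering it, and we order these copies locally. For fixed $k\ge2$ and polynomially many clusters, this gives a linear program of polynomial size. It is at least as strong as the node-splitting model, and its bound can be larger by an arbitrary factor.

Our main result is that, on any graph, every LP solution whose fractional core has treewidth at most $k$ is a convex combination of feasible networks. In particular, the model describes the convex hull on graphs of treewidth at most $k$. On graphs excluding a fixed minor, it has integrality gap at most $1+\varepsilon$ at polynomial size, provided that edge costs lie in a fixed positive range, facility costs are bounded, and a fixed fraction of the nodes are customers.

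We also give instances on which $k=8$ is exact, while the node-splitting model has infinite gap after linearly many Lasserre rounds. Finally, for unrestricted costs, a minor-closed class has cost-independent LP relaxations of polynomial size and bounded gap only if our model is exact on it for some fixed $k$.

## 1 Introduction

An access network that combines optical fiber with copper serves two kinds of customers. Primary customers need fiber all the way from the root, while secondary customers accept either technology. A signal can pass from fiber to copper only at a node equipped with a facility. The planner must therefore choose a tree, a technology for each edge, and the facility locations together.

Gollowitzer, Gouveia and Ljubić [10] modeled this as a Steiner arborescence problem in a graph with a primary and a secondary copy of each node. Their main theorem says that this model, called *SA*, is at least as strong as their best other model, $TLNDF^+_{x1-z}$. It does not say how close *SA* comes to the integer optimum. We will see that the gap is unbounded already on six nodes.

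We strengthen their theorem with a sequence of models $CS_k$, each of polynomial size. Every one of them dominates *SA* and comes with guarantees relative to the integer hull (Theorem 1). For example, $CS_2$ is exact on series-parallel graphs. With suitable clusters and bounded costs, the models are nearly exact on planar networks in which a fixed fraction of the nodes are customers (Corollary 1).

Two further results put these guarantees in context. They cannot be obtained by applying a bounded number of Lasserre rounds to *SA* (Theorem 2). Moreover, for unrestricted costs, the models are exact on every minor-closed class on which any polynomial-size, cost-independent LP has bounded gap (Corollary 2).

### 1.1 Problem Definition

**Definition 1 (TLNDF).** The input is a connected graph $G=(V,E)$ with $n$ nodes and $m$ edges, a root $r$, disjoint sets $P,S\subseteq V\setminus\{r\}$ of primary and secondary customers, edge costs $c^1_e\ge c^2_e\ge0$, and facility costs $f_v\ge0$.

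A *design* is a subtree that contains $\{r\}\cup P\cup S$ and is directed away from $r$. Each of its nodes has type $1$ (primary), $F$ (primary with a facility) or $2$ (secondary), subject to three conditions:

- the root and all nodes of $P$ are primary;
- the parent of a primary node is primary;
- the parent of a secondary node has type $F$ or $2$.

An edge $e$ of the design costs $c^1_e$ if it enters a primary node and $c^2_e$ otherwise. A node $v$ of type $F$ costs $f_v$. We write OPT for the minimum cost of a design.

Nodes outside a design are called *idle*. The optimum agrees with that of [10], because primary edges below a secondary edge can be downgraded at no extra cost.

### Literature Review

Two level design goes back to Current et al. [6] and Duin and Volgenant [8], and flow models were compared by Balakrishnan et al. [2]. The TLNDF was introduced in [10]. The subsequent paper [11] shows that a flow model disaggregated by technology has the same bound as the cut model on the extended graph. We know of no stronger model for the problem.

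Gluing local distributions along a tree decomposition is a standard way to prove exactness, see Wainwright and Jordan [20]. Braun et al. [4] obtain formulations for bounded treewidth that do not depend on a decomposition. For a given graph of bounded treewidth, the existence of some compact exact TLNDF formulation follows from the meta-theorem of Kolman et al. [13]. What is new here is an explicit model that has polynomial size and dominates *SA* on all graphs, with an exactness condition that concerns only the fractional part of the LP solution.

Our use of clusters follows the contraction technique of Klein [12] and Demaine et al. [7]. The instances in Section 4 hide connectivity in a product of permutations, a device familiar from communication complexity [17]. Section 5 follows the approach through grid minors and crossover gadgets that Aboulker et al. [1] used for exact formulations of correlation polytopes.

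## 2 MIP Formulations on the Splitted Graph

### Directed Graphs

Let $A$ contain both orientations of every edge, except those entering $r$. Let $\delta^-(W)$ be the set of arcs entering $W$. A vector evaluated on a set means the sum of its entries on that set, and $[\cdot]$ is the indicator of a condition.

We encode a design by $\xi=(x^1,x^2,z)$. Here $x^1_{uv}$ and $x^2_{uv}$ indicate primary and secondary arcs, and $z_v$ indicates type $F$. We put $y^\ell_v=x^\ell(\delta^-(v))$.

The convex hull of all designs is $\mathscr P_I$. For a model $\mathcal M$, we write $\mathscr P_{\mathcal M}$ for its LP polytope and $\upsilon_{LP}(\mathcal M)$ for its LP value. $Proj$ denotes projection to $\xi$, and tw denotes treewidth.

### 2.1 The Node-Splitting Model

The graph $G_{NS}$ of [10] has nodes $v',v''$ for each $v\in V$, and a third copy $v$ for each $v\in S$. Its arcs are $u'v'$ and $u''v''$ for $uv\in A$, $v'v''$ for $v\in V$, and $v'v$ and $v''v$ for $v\in S$. Its terminals are $v'$ for $v\in P$ and $v$ for $v\in S$. The LP relaxation of *SA* has arc variables $0\le X\le1$ and constraints

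$$X(\delta^-(\tilde W))\ge1\qquad\text{if }\tilde W\text{ contains a terminal and }r'\notin\tilde W,\tag{1}$$

$$\sum_{uv\in A}(X_{u'v'}+X_{u''v''})\le1\qquad\forall v\in V.\tag{2}$$

The projection is $x^1_{uv}=X_{u'v'}$, $x^2_{uv}=X_{u''v''}$, $z_v=X_{v'v''}$. Conversely, the *lift* of $\xi$ is given by these equations together with $X_{v'v}=y^1_v$ and $X_{v''v}=y^2_v$.

### 2.2 Cut Constraints for Arbitrary Nodes

For $W',W''\subseteq V$ with $r\notin W'$, let

$$\kappa(W',W'')=x^1(\delta^-(W'))+x^2(\delta^-(W''))+z(W''\setminus W').$$

This is the left-hand side of the generalized cuts of [10]. As is usual for Steiner trees (cf. [9]), we allow the right-hand side to be an in-degree:

$$\kappa(W',W'')\ge[v\in W']\,y^1_v+[v\in W'']\,y^2_v\qquad\forall v\ne r.\tag{3}$$

The *degree conditions* are $y^1_v+y^2_v\le1$ for all $v$, with equality for $v\in S$, and $y^1_v=1$ for $v\in P$. Let $\mathscr Q$ be the set of vectors $\xi$ with entries in $[0,1]$ that satisfy (3) and the degree conditions.

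**Lemma 1.** *We have $\mathscr P_I\subseteq\mathscr Q\subseteq Proj(\mathscr P_{SA})\cap\mathscr P_{TLNDF^+_{x1-z}}$. For each cut (1) there is a constraint (3) whose slack is no larger, on the lift of every $\xi\ge0$ satisfying the degree conditions. The system (3) has a flow formulation of size $O(nm)$.*

*Proof.* In a design, the path to $v$ gives a path in $G_{NS}$ from $r'$ to $v'$ if $v$ is primary, and to $v''$ if $v$ is secondary. Thus (3) is valid.

Given a cut (1), let $W'=\{u:u'\in\tilde W\}$ and $W''=\{u:u''\in\tilde W\}$, and let $v$ be a customer whose terminal is in $\tilde W$. If $v\in P$, then $X(\delta^-(\tilde W))\ge\kappa(W',W'')$ and the right-hand side of (3) is $1$. If $v\in S$, then $y^1_v+y^2_v=1$ and

$$X(\delta^-(\tilde W))\ge\kappa(W',W'')+[v\notin W']\,y^1_v+[v\notin W'']\,y^2_v.$$

This proves the claim about slacks. Hence $\mathscr Q$ lifts into $\mathscr P_{SA}$.

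Besides in-degree constraints, $TLNDF^+_{x1-z}$ consists of the families (x1), (x12), (x1-z) and (x2-z) of [10]. They are the cases of (3) in which $(W',W'')$ equals $(W,\emptyset)$, $(W,W)$, $(W,V)$ and $(\{v\},W\cup\{v\})$, respectively.

Finally, fix $v$, use $\xi$ as capacities in $G_{NS}$, and join $v'$ and $v''$ to a new sink with capacities $y^1_v$ and $y^2_v$. By the max-flow min-cut theorem, (3) holds for $v$ if and only if $r'$ can send $y^1_v+y^2_v$ units to the sink. □

## 3 The Cluster-Splitting Model

Fix $k\ge2$. Let $\mathcal K$ be a family of nonempty subsets of $V\setminus\{r\}$, called *clusters*, that includes all singletons. We identify $v$ with $\{v\}$.

A cluster $K$ has one *copy* $(uv,\tau)$ for each arc $uv\in\delta^-(K)$ and each type $\tau\in\{1,F,2\}$, except that $\tau=2$ is omitted when $K\cap P\ne\emptyset$. Such a copy is *entered by* $uv$, with technology $2$ if $\tau=2$ and technology $1$ otherwise. A cluster without customers also has an idle copy. The root has two copies, of types $1$ and $F$.

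A *bundle* $B$ is a possibly empty set of at most $k+1$ pairwise disjoint clusters. A *pattern* on $B$ selects a copy of each member of $B\cup\{r\}$ and orders these members linearly, with $r$ first. Whenever $K\in B$ has copy $(uv,\tau)$ and $u$ lies in a member $K'$ of $B\cup\{r\}$, we require:

- **(R1)** $K'$ is not idle and precedes $K$.
- **(R2)** If $\tau$ is primary, then the copy of $K'$ is primary.
- **(R3)** If $\tau=2$ and $K'=\{u\}$, then the copy of $K'$ has type $F$ or $2$.

Let $\Pi(B)$ be the set of patterns on $B$. Restricting a pattern to a smaller bundle gives a pattern. We introduce a variable $\lambda_\pi\ge0$ for every pattern and impose

$$\sum_{\pi\in\Pi(\emptyset)}\lambda_\pi=1,\qquad\sum_{\pi\in\Pi(B\cup\{K\}):\ \pi|_B=\sigma}\lambda_\pi=\lambda_\sigma\tag{4}$$

for all bundles $B\cup\{K\}$ and all $\sigma\in\Pi(B)$. Thus $\lambda$ gives mutually consistent probability distributions on the sets $\Pi(B)$. For an event determined by a pattern on one bundle, $\Pr[\cdot]$ denotes the corresponding sum of variables. The linking constraints are

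$$x^\ell_{uv}=\Pr[v\text{ is entered by }uv\text{ with technology }\ell],\qquad z_v=\Pr[v\text{ has type }F],\tag{5}$$

$$x^\ell_{uv}\ge\Pr[K\text{ is entered by }uv\text{ with technology }\ell]\qquad\forall K\in\mathcal K,\ uv\in\delta^-(K).\tag{6}$$

For a pattern $\sigma$ on at most $k$ singletons, define $\xi^\sigma$ as in (5), with each event intersected with the event that $\sigma$ occurs. Our last requirement is that

$$\text{every such vector }\xi^\sigma\text{ satisfies (3).}\tag{7}$$

The model $CS_k(\mathcal K)$ minimizes $c^1x^1+c^2x^2+fz$ subject to (4)–(7). When $\mathcal K$ consists of the singletons only, we write $CS_k$. No tree decomposition is needed to write down $CS_k$.

**Lemma 2.** *The model $CS_k(\mathcal K)$ has a formulation of size $(m|\mathcal K|)^{O(k)}$, and its projection contains $\mathscr P_I$.*

*Proof.* There are $\Lambda\le(6m+1)|\mathcal K|$ copies of clusters, and at most $2\Lambda^j$ patterns on bundles of size $j$. By Lemma 1, (7) takes $O(nm\Lambda^k)$ flow variables and constraints. This gives the size bound.

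Given a design, order $V$ so that primary nodes come first, then secondary nodes, then idle nodes, with every parent before its children. Order disjoint clusters by their first nodes. Give each cluster the type and entering arc of its first node, or the idle copy if that node is idle. The parent of a first node lies outside its cluster, so this is a copy.

Rules (R1) and (R3) are immediate. Rule (R2) holds because a cluster containing a primary node has a primary first node. Put $\lambda_\pi=1$ on the resulting patterns and $\lambda_\pi=0$ elsewhere. Then (4)–(6) hold. So does (7), since each $\xi^\sigma$ is either $\xi$ or $0$. □

The *support* of $\xi$ consists of the arcs with $x^1_{uv}+x^2_{uv}>0$. A node $v\ne r$ is *settled* if $z_v$ and all $x^\ell_{uv}$ are integral, and *fractional* otherwise.

The *fractional core* of $\xi$ is an undirected graph on the fractional nodes. Two of them are adjacent if the support contains a directed path from one to the other whose inner nodes are all settled. For $\xi\in\mathscr Q$, each settled node has at most one entering support arc. Contracting these arcs in $G-r$ shows that the core is a minor of $G-r$.

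**Theorem 1.** *Let $k\ge2$, let $\mathcal K$ be a family of clusters, and let $\mathscr C=Proj(\mathscr P_{CS_k(\mathcal K)})$.*

*i) We have*
$$\mathscr P_I\subseteq\mathscr C\subseteq Proj(\mathscr P_{SA})\cap\mathscr P_{TLNDF^+_{x1-z}}.$$
*This remains true if $\mathscr P_{SA}$ is first tightened by $k$ rounds of the Sherali–Adams procedure [19].*

*ii) If the fractional core of $\xi\in\mathscr C$ has treewidth at most $k$, then $\xi\in\mathscr P_I$. In particular, $\mathscr C=\mathscr P_I$ whenever $\operatorname{tw}(G-r)\le k$.*

*iii) Let $E'\subseteq E$ satisfy $\operatorname{tw}(G/E')\le k$. Suppose that every component of $(V,E')$ not containing $r$ is a cluster. Then*
$$\mathrm{OPT}\le\upsilon_{LP}(CS_k(\mathcal K))+\sum_{uv\in E'}(c^1_{uv}+f_u+f_v).$$

Parts ii) and iii) rest on the following version of the gluing argument of [20]. The local orders are what rule out cycles.

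**Lemma 3.** *Let $\lambda\ge0$ satisfy (4), and let $H$ be a graph of treewidth at most $k$ whose nodes are pairwise disjoint clusters. There is a random choice of a root copy, a copy of each node of $H$, and an acyclic orientation of $H$ with the following property. If $B$ is empty, a single node of $H$, or the two ends of an edge of $H$, then the outcome on $B$ is distributed according to $\lambda$. Here an oriented edge is read as the order of its ends.*

*Proof.* We use the elimination characterization of treewidth. Add edges to $H$ and number its nodes $K_1,K_2,\dots$ so that the earlier neighbors of $K_i$ form a clique $N_i$ of size at most $k$. Let $B_i=N_i\cup\{K_i\}$.

Draw the root copy according to $\lambda$. We then process the $K_i$ in order, maintaining that the outcome on each $B_i$ is a pattern distributed according to $\lambda$.

If $N_i\ne\emptyset$ and $K_j$ is its last member, then $N_i\subseteq B_j$. By (4), the outcome already drawn on $N_i$ therefore has the right distribution. This is also true if $N_i=\emptyset$. Extend it to $B_i$ using the conditional distribution given by $\lambda$. This chooses the copy of $K_i$ and orients its edges to $N_i$, without changing any earlier choice.

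Suppose the orientation has a directed cycle. Take a shortest one, and let $K_i$ be its node of largest index. Its predecessor $K'$ and successor $K''$ on the cycle lie in $N_i$. The pattern on $B_i$ is linearly ordered, so $K'K''$ is oriented from $K'$ to $K''$. This is impossible for a cycle of length three, and it shortens any longer cycle. □

*Proof of Theorem 1.* **i)** The first inclusion is Lemma 2. If $\lambda_\sigma>0$, then $\xi^\sigma/\lambda_\sigma$ satisfies the degree conditions by the definition of copies. It therefore lies in $\mathscr Q$ by (7). If $\lambda_\sigma=0$, then $\xi^\sigma=0$. Summing over $\sigma\in\Pi(\emptyset)$ gives $\xi\in\mathscr Q$, and Lemma 1 applies.

Each entry $X_a$ of the lift is the probability of an event concerning a single node. Assign to a monomial of degree at most $k+1$ the joint probability of its events. A product of at most $k$ factors $X_a$ or $1-X_a$ then corresponds to a set $\Sigma$ of patterns on one bundle of at most $k$ singletons.

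Multiply a constraint $aX-b\ge0$ of *SA* by such a product and linearize. The left-hand side becomes $\sum_{\sigma\in\Sigma}(aX^\sigma-b\lambda_\sigma)$, where $X^\sigma$ is the lift of $\xi^\sigma$. Every term is nonnegative by Lemma 1, so all Sherali–Adams constraints hold.

**ii)** Let $\lambda$ be a solution that projects to $\xi$. By (5), each settled node has one copy of probability $1$.

We first record a property of the order. Let $u_0,\dots,u_q$ be a directed path in the support, with $u_0\ne r$ and $u_1,\dots,u_{q-1}$ settled. Then

$$\Pr[u_q\text{ is entered by }u_{q-1}u_q\text{ and }u_0\text{ does not precede }u_q]=0.\tag{8}$$

For $q=1$ this is (R1). For $q>1$, induction and the fact that $u_{q-1}$ is settled show that $u_0$ precedes $u_{q-1}$ with probability $1$. Now (8) follows from (R1) and transitivity on $\{u_0,u_{q-1},u_q\}$, which is a bundle because $k\ge2$.

It follows that every directed cycle in the support has at least two fractional nodes. Otherwise, write it as $u_0,\dots,u_q,u_0$ with $u_1,\dots,u_q$ settled. By (8), $u_0$ precedes $u_q$ with probability $1$. Then (R1) excludes $u_qu_0$ from the support, a contradiction.

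Apply Lemma 3 to the fractional core, and give each settled node its unique copy. This yields a random $0/1$ vector with expectation $\xi$. We show that it is always a design.

Consider a chosen arc $uv$. If both ends are fractional, they are adjacent in the core. If $u=r$ and $v$ is fractional, both belong to the outcome on $\{v\}$. In the remaining cases one end has a deterministic copy. Hence the two chosen copies always occur together in a pattern of positive probability. By (R1)–(R3), $u$ is not idle and its type is admissible for a parent of $v$.

Suppose the chosen arcs contain a directed cycle. It has at least two fractional nodes, and consecutive ones are adjacent in the core. By (8), these core edges are all oriented along the cycle, which contradicts Lemma 3.

Following parents from any non-idle node therefore leads to $r$. Customers are never idle, and nodes of $P$ are always primary. So the outcome is a design, and $\xi\in\mathscr P_I$.

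**iii)** Call the components of $(V,E')$ *parts*, and let $K_0$ be the part containing $r$. Apply Lemma 3 to an optimal LP solution and the graph $(G/E')-K_0$. By (R1) and acyclicity, the chosen entering arcs form an arborescence on the non-idle parts, rooted at $K_0$.

Singleton parts keep their chosen types. In every larger non-idle part, add a spanning tree from $E'$, directed away from the head of the entering arc. Give all its nodes type $F$ if the chosen copy is primary, and type $2$ otherwise. If $|K_0|>1$, add such a tree directed away from $r$ and give all its nodes type $F$.

A chosen primary arc leaves a primary node, by (R2) or because it leaves $K_0$. A chosen secondary arc leaves a node of type $F$ or $2$, by (R3) for singleton parts and by construction for larger parts. The definition of copies ensures that all customers are served as required. Thus we have a design.

By (5) and (6), the chosen arcs and the facilities in singleton parts have expected cost at most the LP value. Everything else costs at most $\sum_{uv\in E'}(c^1_{uv}+f_u+f_v)$. □

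### Networks with an Excluded Minor

Demaine et al. [7] proved the following. For every graph $D$ there is an integer $\gamma\ge1$ such that, for every $q\ge2$, the edges of any $D$-minor-free graph $G$ can be partitioned in polynomial time into $E_1,\dots,E_q$ with $\operatorname{tw}(G/E_j)\le\gamma q$ for all $j$.

**Corollary 1.** *For a $D$-minor-free graph $G$ and $q\ge2$, there is a cost-independent family $\mathcal K$ of at most $(q+1)n$ clusters such that, for all costs,*
$$\mathrm{OPT}\le\upsilon_{LP}(CS_{\gamma q}(\mathcal K))+\frac1q\sum_{uv\in E}(c^1_{uv}+f_u+f_v).$$
*In particular, fix $D$, $M\ge1$ and $\alpha,\varepsilon>0$. There is a model of polynomial size with $\mathrm{OPT}\le(1+\varepsilon)\upsilon_{LP}$ on all $D$-minor-free instances satisfying $1\le c^2\le c^1\le M$, $f\le M$ and $|P\cup S|\ge\alpha n$.*

*Proof.* Take the singletons and the components of the graphs $(V,E_j)$ that avoid $r$. Average Theorem 1 iii) over $j$.

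Under the additional assumptions, the degree conditions give $\upsilon_{LP}\ge\alpha n$, and the error term is at most $3Mm/q$. Since $m/n$ is bounded on $D$-minor-free graphs, a constant $q$ suffices. □

## 4 Comparison with the Node-Splitting Model

### 4.1 An Instance with One Customer

Take the cycle $r,u_1,s,u_2$ and attach a leaf $a_i$ to each $u_i$. Let $P=\emptyset$ and $S=\{s\}$. All secondary costs are $1$. Primary costs are $M\ge1$ on the two edges at $s$, and $1$ elsewhere. Facilities are free at $a_1,a_2$ and cost $M$ elsewhere.

Sending half a unit along each path $r',u_i',a_i',a_i'',u_i'',s'',s$ satisfies (1) and (2) at cost $4$. A design, however, reaches $s$ along some path $r,u_i,s$. It pays either for a primary edge at $s$ or for a facility at $r$ or $u_i$. Hence $\mathrm{OPT}=M+1$. Since $G-r$ is a path, Theorem 1 gives

$$\upsilon_{LP}(SA)\le4,\qquad\upsilon_{LP}(CS_2)=M+1.$$

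Now join many copies of this instance to a new root by unit-cost edges, and make the old roots primary customers. The ratio between OPT and the *SA* bound is at least $(M+2)/5$. So for large $M$, the conclusion of Corollary 1 fails for *SA* on arbitrarily large planar instances.

### 4.2 Lift-and-Project and Branching

The Lasserre relaxation of order $t$ [15] optimizes over linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $2t+2$, taken modulo $X_a^2=X_a$. It requires $\tilde{\mathbb E}[1]=1$ and $\tilde{\mathbb E}[\varphi^2]\ge0$ for $\deg\varphi\le t+1$. It also requires $\tilde{\mathbb E}[h\varphi^2]\ge0$ for every constraint $h\ge0$ and $\deg\varphi\le t$.

**Theorem 2.** *For each $L\ge4$ there is an instance with $15L+5$ nodes on which $\upsilon_{LP}(CS_8)=\mathrm{OPT}\ge1$, while SA, even with all constraints (3) added, has the following properties.*

*i) Its Lasserre relaxation has value $0$ at every order $t\le(L-4)/3$.*

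*ii) Every branch-and-bound tree that uses this LP and branches on individual variables needs at least $2^{L-1}$ leaves to prove a positive lower bound.*

*Proof.* **The instance.** Besides $r$, there are four kinds of nodes.

- There are secondary customers $w_{i,p}$ for $0\le i\le L$ and $p\in\mathbb Z_3$. Let $W_i=\{w_{i,0},w_{i,1},w_{i,2}\}$.
- There is a primary customer $g$, adjacent to $r$ and $w_{0,0}$.
- For $1\le i\le L$, $p\in\mathbb Z_3$ and $d\in\{0,1\}$, there is a secondary customer $a_{i,p,d}$, called a *connector*. It is adjacent to $r$, $w_{i-1,p}$ and $w_{i,p+d}$.
- For every two connectors with the same $i$ and a common $w$-neighbor, there is a primary customer adjacent to both, called a *guard*.

Add the two *return edges* $w_{L,1}w_{0,2}$ and $w_{L,2}w_{0,1}$. All secondary costs are $0$. Primary costs are $1$ on edges incident to a $w$-node and $0$ elsewhere. Facilities cost $0$ at $g$ and $1$ elsewhere.

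For each $i$, the six connectors and six guards form a cycle along which $d$ alternates. To decompose $G-r$, start from the path of bags $W_{i-1}\cup W_i\cup\{w_{0,1},w_{0,2}\}$. To the $i$-th bag attach a width-two decomposition of the $i$-th cycle, with $W_{i-1}\cup W_i$ added to its bags. Attach $\{g,w_{0,0}\}$ to the first bag. This shows $\operatorname{tw}(G-r)\le8$, so $CS_8$ is exact.

**No design has cost zero.** In such a design all $w$-nodes would be secondary, and only $g$ could have a facility. All secondary nodes would thus lie in one tree rooted at $w_{0,0}$.

Regard each secondary connector as an edge between its two $w$-neighbors. Together with the return edges, these edges connect all $3L+3$ $w$-nodes, so there are at least $3L$ secondary connectors.

Every guard has a primary parent. For each $i$, at most three connectors are therefore secondary, and if there are three, they share the same value of $d$. Hence there are exactly three for each $i$, with a common value $\omega_i$.

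They form three paths, from $w_{0,p}$ to $w_{L,p+\theta}$, where $\theta=\sum_i\omega_i$. Add the return edges and also $w_{L,0}w_{0,0}$. The components then correspond to the cycles of the permutation $p\mapsto-p-\theta$ of $\mathbb Z_3$. This permutation is a transposition, so the graph is disconnected, a contradiction. As costs are integers, $\mathrm{OPT}\ge1$.

**Vectors of cost zero.** For $\omega\in\{0,1\}^L$, define $\xi(\omega)$ as follows. Open a facility at $g$. Use primary arcs from $r$ to $g$, from $r$ to all $a_{i,p,1-\omega_i}$, and from these connectors to their guards. Use as secondary arcs $gw_{0,0}$, the return edges directed from $W_L$ to $W_0$, and all paths

$$w_{i-1,p}\to a_{i,p,\omega_i}\to w_{i,p+\omega_i}.$$

This vector has cost $0$ and satisfies the degree conditions. Each entry of its lift $X(\omega)$ depends on at most one coordinate of $\omega$. Its secondary arcs form one path starting at $g$ and one directed cycle, and both meet every $W_i$.

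Let $h(\omega)$ be the slack of a constraint (3). We claim that if $h(\omega^*)<0$ for some $\omega^*$, then

$$h(\omega)\ge\sum_{i=1}^L[\omega_i\ne\omega_i^*]-1\qquad\forall\omega.\tag{9}$$

At $\omega^*$, the left-hand side of (3) is $0$ and the right-hand side is $1$. No primary arc enters $W'$, so $W'$ contains no primary node. Since $z_g=1$, also $g\notin W''$. The node $v$ in (3) is therefore secondary and lies in $W''$. No secondary arc enters $W''$, so $W''$ avoids the secondary path and contains the whole secondary cycle.

Thus $U_i=\{p:w_{i,p}\in W''\}$ is a nonempty proper subset of $\mathbb Z_3$, and $U_i=U_{i-1}+\omega_i^*$. No such subset is invariant under a nonzero shift. If $\omega_i\ne\omega_i^*$, there is hence a $p\notin U_{i-1}$ with $p+\omega_i\in U_i$. In $\xi(\omega)$, one of the two secondary arcs at $a_{i,p,\omega_i}$ then enters $W''$. The right-hand side of (3) never exceeds $1$, so (9) follows.

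**Part i).** Let $\tilde{\mathbb E}[\varphi]=\mathbb E[\varphi(X(\omega))]$ for uniformly random $\omega$. This functional has objective value $0$. By Lemma 1, it only remains to check $\tilde{\mathbb E}[h\varphi^2]\ge0$ for slacks $h$ satisfying (9).

Put $\chi_i=1$ if $\omega_i\ne\omega^*_i$ and $\chi_i=-1$ otherwise. A polynomial $\varphi$ of degree at most $t$ in $X$ becomes a multilinear polynomial of degree at most $t$ in $\chi$. Write $\varphi=\psi_i+\chi_i\eta_i$, where $\psi_i$ and $\eta_i$ do not involve $\chi_i$. Orthogonality of the monomials gives

$$\mathbb E[\varphi^2]=\mathbb E[\psi_i^2]+\mathbb E[\eta_i^2],\qquad\sum_i\mathbb E[\eta_i^2]\le t\,\mathbb E[\varphi^2].$$

Using $(a+b)^2\ge a^2/2-b^2$, we get

$$\mathbb E\big[[\chi_i=1]\,\varphi^2\big]=\tfrac12\mathbb E[(\psi_i+\eta_i)^2]\ge\tfrac14\mathbb E[\varphi^2]-\tfrac34\mathbb E[\eta_i^2].$$

Summing over $i$ and applying (9) yields $\mathbb E[h\varphi^2]\ge\frac14(L-3t-4)\,\mathbb E[\varphi^2]\ge0$.

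**Part ii).** The vectors $\omega$ that agree with the branching decisions at a leaf form a subcube, if there are any. Suppose this subcube has at least two free coordinates. By (9) and Lemma 1, the average of $X(\omega)$ over it is then feasible at that leaf, with cost $0$. So in a tree proving a positive bound, each leaf accounts for at most two of the $2^L$ vectors. □

## 5 Limits of Compact Formulations

Fix $G,r,P,S$. A *linear relaxation* is a polytope together with a linear map to the space of $\xi$ whose image contains all designs. It may depend on $G,r,P,S$, but not on the costs. Its *size* is its number of inequalities. It has *gap at most $\rho$* if $\mathrm{OPT}\le\rho\,\upsilon_{LP}$ for all costs allowed by Definition 1.

**Theorem 3.** *For every $\rho\ge1$ there is a $\delta>0$ with the following property. Every connected graph $G$ of sufficiently large treewidth admits a choice of $r,P,S$ for which each linear relaxation with gap at most $\rho$ has size at least $2^{\operatorname{tw}(G)^\delta}$.*

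We use three published results.

- **(A)** For each $\varepsilon>0$ there is a $c>0$ such that, for large $N$, every LP relaxation of Max-Cut on $N$ nodes with integrality gap below $2-\varepsilon$ has size at least $2^{N^c}$ [14, Corollary 1.3]. Such a relaxation is a polytope with a point for each cut and a linear objective for each instance, taking the correct values on these points.
- **(B)** There is a $\beta>0$ such that every graph $G$ of sufficiently large treewidth contains all planar graphs on at most $\operatorname{tw}(G)^\beta$ nodes as minors [5, 18].
- **(C)** There is a fixed CNF formula, with at most three literals per clause, whose incidence graph has a plane drawing with variables $a,b,a',b'$ in this order on the outer face. Values of these four variables extend to a satisfying assignment exactly when $a=a'$ and $b=b'$ [16].

The next lemma adapts normal forms for planar satisfiability [16, 3]. We include a proof because we need to keep track of the satisfying assignments.

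**Lemma 4.** *There is a CNF formula $\Phi_N$ of size $N^{O(1)}$, with at most three literals per clause, that has the following properties.*

*i) Its variables include $b_1,\dots,b_N$ and $e_{ij}$ for $i<j$. Values of these variables extend to a satisfying assignment if and only if $e_{ij}=1$ whenever $b_i=b_j$.*

*ii) Its incidence graph has a plane drawing with a simple curve that visits every variable and meets the drawing nowhere else. At each variable, the curve separates the positive occurrences from the negative ones.*

*Proof.* Start with the clauses $b_i\vee b_j\vee e_{ij}$ and $\neg b_i\vee\neg b_j\vee e_{ij}$. Draw the incidence graph with straight lines in general position, and replace each crossing by a copy of (C). Then replace each variable having more than three occurrences by a cycle of implications, with one copy of the variable per occurrence.

These steps preserve i) and give a planar formula. Each variable now has at most three occurrences, so its positive occurrences are consecutive around it.

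In a straight-line plane drawing with distinct abscissae, take a monotone polygonal curve through the variables that avoids the clauses and crosses edges transversally. Reroute it near each variable so that it separates the two signs. It crosses edges only polynomially many times.

Process the crossings on each edge from the variable towards the clause. At a crossing between a literal $l$ and its clause, insert a new variable $b^*$. Replace $l$ in that clause by $b^*$, and draw the new clause $l\vee\neg b^*$ between $l$ and the crossing. This preserves i), and the two occurrences of $b^*$ lie on opposite sides of the curve. □

*Proof of Theorem 3.* **The network.** Replace each variable $b$ of $\Phi_N$ by two internally disjoint paths between new nodes $s_b$ and $t_b$, called its positive and negative *sides*. Each side has one inner node for every occurrence of that sign, and one further inner node. Join each clause node to its occurrence nodes. Join $t_b$ to $s_{b'}$ whenever $b'$ is the next variable on the curve.

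The resulting graph is planar, has $N^{O(1)}$ nodes, and has maximum degree at most three. For such a graph, containment as a minor implies containment as a subdivision. By (B), $G$ contains a subdivision of it with $N=\operatorname{tw}(G)^{\Omega(1)}$. We call the subdivided edges at clause nodes *clause paths*.

Let $r$ be the first node $s_b$. Let $P$ consist of all other nodes $s_b$ and all nodes $t_b$, and let $S$ consist of the clause nodes.

Consider a Max-Cut instance with weights $\mu_{ij}\ge0$ summing to $1$. Its optimum $\mu^*$ is at least $1/2$. Define costs as follows.

- Edges outside the subdivision have $c^1=c^2=1$.
- Edges of the subdivision have $c^2=0$. Their primary cost is $1$ on clause paths, $\mu_{ij}$ on the first edge of the negative side of $e_{ij}$, and $0$ otherwise.
- Facilities are free at the nodes $s_b$ and cost $1$ elsewhere.

**From cuts to designs.** Extend a cut $(b_1,\dots,b_N)$ to a satisfying assignment with $e_{ij}=[b_i=b_j]$. Run a primary path from $r$ to the last $t_b$, through the negative side of each true variable and the positive side of each false one. Open a facility at each $s_b$, and serve the inner nodes of the other side by a secondary path from $s_b$. Attach each clause node through a secondary clause path to an occurrence of a true literal.

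This design does not depend on $\mu$. Its cost is $1$ minus the weight of the cut.

**From designs to cuts.** A design of cost below $1$ stays in the subdivision, has no primary edge on a clause path, and has facilities only at nodes $s_b$. Its primary path to the last $t_b$ traverses one whole side of every variable. Declare the variable true if this is the negative side.

Each clause node is reached through a secondary clause path from an occurrence node. That node has no facility, so it is secondary. It therefore lies off the primary path, and its literal is true.

Thus $\Phi_N$ is satisfied, and the cost is at least $\sum\mu_{ij}e_{ij}\ge1-\mu^*$. Together with the previous step, this gives $\mathrm{OPT}=1-\mu^*$.

**The size bound.** Take a linear relaxation with gap at most $\rho$, add a coordinate fixed to $1$, and maximize $1$ minus the cost. This is an LP relaxation of Max-Cut. Because $\mu^*\ge1/2$, its value is at most

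$$1-\frac{1-\mu^*}{\rho}\le\Big(2-\frac1\rho\Big)\mu^*.$$

Applying (A) with $\varepsilon=1/(2\rho)$ finishes the proof. □

**Corollary 2.** *For a minor-closed class $\mathcal G$, the following statements are equivalent.*

*i) $\mathcal G$ has bounded treewidth.*

*ii) For some fixed $k$, $Proj(\mathscr P_{CS_k})=\mathscr P_I$ on all instances with $G\in\mathcal G$.*

*iii) For some fixed $\rho$, all instances with $G\in\mathcal G$ have linear relaxations of polynomial size and gap at most $\rho$.*

*Proof.* Theorem 1 gives i) ⇒ ii), and Lemma 2 gives ii) ⇒ iii). If i) fails, then by (B) the class contains every $h\times h$ grid. This grid has $h^2$ nodes and treewidth $h$, so Theorem 3 rules out iii). □

## 6 Conclusions

The cluster-splitting models dominate the node-splitting model of [10] and can improve its bound by an arbitrary factor. On any graph, an LP solution of $CS_k$ can lie outside the integer hull only if its fractional core has treewidth greater than $k$. Under the assumptions of Corollary 1, suitable clusters give gap at most $1+\varepsilon$ on networks with an excluded minor. Corollary 2 shows that those assumptions cannot all be dropped, even on planar graphs.

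The results are theoretical. The models have polynomial size only for fixed $k$, and we have not tested them computationally. Generating patterns only around the current fractional core would be a natural way to use them within branch-and-cut.
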